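# Determining $\ell_1$-optimization best-case sectional thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sectional threshold of $\ell_1$-minimization concerns a fixed support and the least favorable signs on it. We ask about the most favorable signs: which supports can $\ell_1$-minimization return at all? For an $m\times n$ Gaussian matrix with $m/n\to\alpha$, we find a sharp transition at an explicit constant $\alpha_*\approx0.594$. Below it, almost no set of $m$ columns is ever returned, and above it almost every one is. We also determine the exact exponential rates on both sides. For $\alpha>\alpha_*$ we then find the largest $k$ such that *every* set of $k$ columns is returned for some right-hand side. Outside a sequence of critical values of $\alpha$, it is concentrated on the single integer $m-\lfloor H(\alpha)/s(\alpha)\rfloor$, where $H$ is the binary entropy and $s$ is explicit. In particular, all $\binom nm$ supports occur once $\alpha$ exceeds $\alpha_0\approx0.871$.

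**Index Terms: Linear systems of equations; $\ell_1$-optimization; sectional thresholds; random polytopes.**

## 1 Introduction

Consider the system
$$Ax=y,\tag{1}$$
where $A$ is an $m\times n$ matrix with independent standard normal entries. We work in the linear regime, in which $m/n\to\alpha\in(0,1)$. Sparse solutions of (1) are commonly sought by solving
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y.\tag{2}$$
Whether $x$ is the unique solution of (2) for $y=Ax$ depends only on its support $S$ and its signs $b\in\{\pm1\}^S$. When it is, we call $(S,b)$ *recoverable*.

Three thresholds for $|S|/n$ have been studied since [8, 10]. The *weak* threshold fixes both $S$ and $b$. The *sectional* threshold fixes $S$ and requires every $b$. The *strong* threshold requires every $S$ and every $b$. The weak threshold is the largest of the three and will serve as our benchmark.

**Theorem 1** (Weak threshold [10, 21, 22]). *Let $\beta_w\in(0,\alpha)$ solve*
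$$(1-\beta_w)e^{-u^2}=\sqrt\pi\,\alpha u,\qquad \operatorname{erf}u=\frac{1-\alpha}{1-\beta_w}.$$
*The probability that a given $(S,b)$ with $|S|/n\to\beta$ is recoverable tends to one if $\beta<\beta_w$ and to zero if $\beta>\beta_w$.*

Stojnic [23] expressed sectional failure as the positivity of
$$\max_{b\in\{\pm1\}^S}\ \min_{\|z\|_\infty\le1}\|B_Sb+B_{S^c}z\|_2,\tag{3}$$
where $B$ is an $(n-m)\times n$ Gaussian matrix. Estimating the maximum through a Hopfield model gave an upper bound on the sectional threshold, complementing the lower bounds of [21, 24].

Our question arises when the maximum in (3) is replaced by a minimum. Call $S$ *accessible* if $(S,b)$ is recoverable for at least one $b$, and put
$$\kappa(A)=\max\{k\le m:\text{ every set of $k$ columns is accessible}\}.$$
Geometrically, $\kappa(A)$ is the neighborliness up to signs of the polytope $\operatorname{conv}(\pm a_1,\dots,\pm a_n)$, where the $a_i$ are the columns of $A$.

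For generic $y$, the solution of (2) has exactly $m$ nonzero entries. Does a given $m$-set occur in this way? Do all of them? If all signs were required, no matrix with $2<m\le n-2$ could go beyond $k=(m+1)/3$ [16].

The answers are governed by
$$s(\alpha)=\max_{u>0}\big[\alpha(\log2-u^2)+(1-\alpha)\log\operatorname{erf}u\big],\tag{4}$$
which has a unique zero $\alpha_*$ in $(0,1)$, and by $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Theorem 3 shows that a given $m$-set satisfies
$$\frac1n\log\frac{\mathbb P(S\text{ is accessible})}{\mathbb P(S\text{ is not accessible})}\longrightarrow s(\alpha)\qquad(\alpha\ne\alpha_*).$$
Theorem 4 shows that $\kappa(A)=m-\lfloor H(\alpha)/s(\alpha)\rfloor$ with probability tending to one, whenever $\alpha>\alpha_*$ and the ratio is not an integer.

The closest earlier results count *signed* supports. Lonke [14] computed the expected number of recoverable pairs of size $m$, and Kruschel and Lorenz [13] brought this count to compressed sensing. Formula (4) is the corresponding exponent per support. Up to the term $\alpha\log 2$, it is the external-angle exponent in [10]. Sepehri and Harris [20], whose word "accessible" we borrow, and Schneider and Tardivel [19] characterized the signed models that the lasso can select. These are the same as for (2), so our results also apply to the lasso. The counts do not say how the recoverable pairs are distributed among supports, and we know of no earlier treatment of that question.

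We start from the second moment method used for symmetric perceptrons and random integer programs [1, 3, 5, 18]. Limiting free energies of perceptron and Hopfield models are also now known [2, 9, 17]. Those limits concern soft constraints and typical matrices. Here we need exact equalities, with failure probabilities that are sharp on the exponential scale.

Section 2 reduces the problem to signed sums of Gaussian vectors and proves the two theorems. Section 3 gives numerical values, and Section 4 discusses the results.

## 2 Determining the best-case thresholds

### 2.1 Deterministic part

Put $d=n-m$.

**Theorem 2** (Nonzero part has fixed location and free signs). *Suppose that any $m$ columns of $A$ are independent. Let $B$ be a $d\times n$ matrix whose kernel is the row space of $A$. For $|S|\le m$, the pair $(S,b)$ is recoverable if and only if*
$$B_Sb\in B_{S^c}(-1,1)^{S^c}.\tag{5}$$
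*Every subset of an accessible set is accessible.*

*Proof.* The standard certificate criterion [13, equation (2)] says that $(S,b)$ is recoverable exactly when some $\nu$ satisfies
$$A_S^T\nu=b,\qquad\|A_{S^c}^T\nu\|_\infty<1.\tag{6}$$
Equivalently, $(b,z)\in\ker B$ for some $z$ in the open cube, which is (5). To delete an index $i$ from $S$, perturb $\nu$ so that $|a_i^T\nu|$ decreases slightly and the other equalities in (6) are preserved. ∎

### 2.2 Probabilistic part

By rotational invariance we may take $B$ to be standard Gaussian. Let $C$ and $W$ be independent standard Gaussian matrices of sizes $d\times d$ and $d\times k$, and set
$$K=C(-1,1)^d,\qquad D=|\det C|/\sqrt{d!}.$$
For $k=m$, accessibility means that $Wb\in K$ for some sign vector $b$.

Call an event *negligible* if, for every $L$, its probability is at most $e^{-Ld}$ for large $d$. Our main task is to show that above the threshold, failure is negligible unless $D$ is exponentially small. We first find many approximate solutions. We then deduce that the translates of $K$ by signed sums cover a set of subexponential Gaussian measure. Finally, we hit this set exactly using columns held in reserve.

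We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Phi$ for the normal distribution function. The measure $\gamma_t=N(0,tI_d)$ has density $\varphi_t$, and $\gamma_0$ is the point mass at zero. We use four standard facts. The first three can be found in [7].

**(G1) Shifts and dilations.** If $E$ is symmetric and convex and $0<t\le t'$, then
$$e^{-|v|^2/2t}\gamma_t(E)\le\gamma_t(E+v)\le\gamma_t(E),\qquad (t/t')^{d/2}\gamma_t(E)\le\gamma_{t'}(E)\le\gamma_t(E).$$
Consequently, if the angle between $x,x'\in\mathbb R^k$ has cosine $\rho$, conditioning on $Wx$ gives
$$\mathbb P(Wx\in E,\ Wx'\in E)\le\gamma_{|x|^2}(E)\,\gamma_{|x'|^2(1-\rho^2)}(E).\tag{7}$$

**(G2) Isoperimetry.** The $u$-neighborhood of a Borel set $E$ has $\gamma_1$-measure at least $\Phi(\Phi^{-1}(\gamma_1(E))+u)$. The map $v\mapsto\Phi^{-1}(\gamma_1(E+v))$ is 1-Lipschitz. In particular, except with probability $e^{-Ld}$, a Gaussian matrix lies within Frobenius distance $3\sqrt{Ld}$ of any given set of probability at least $e^{-Ld}$. With the same exceptional probability, a $d\times O(d)$ Gaussian matrix has norm $O_L(\sqrt d)$.

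**(G3) Hypercontractivity.** Let $\omega_i$ be the squared norm of the degree-$i$ Hermite component of the indicator of a set of measure $p$. Then $\sum_i\rho^i\omega_i\le p^{2/(1+\rho)}$ for $0\le\rho\le1$.

**(G4) Geometric Brascamp–Lieb inequality** [6]. Suppose that orthogonal projections $P_i$ and weights $c_i>0$ satisfy $\sum c_iP_i=I$. For standard Gaussian $X$ and $f_i\ge0$, one has $\mathbb E\prod f_i(P_iX)^{c_i}\le\prod(\mathbb Ef_i(P_iX))^{c_i}$.

Gram–Schmidt orthogonalization gives $|\det C|=\prod_{i=1}^d\chi_i$, where the $\chi_i$ are independent chi variables with $i$ degrees of freedom. Put $D_j=\prod_{i=j+1}^d\chi_i/\sqrt{d!}$, so that $D_0=D$. Since $\mathbb E\chi_i^p=i^{p/2}(1+O(1/i))$ for $i>-p$,
$$\mathbb ED_j^p\le d^{O(1)}\qquad\text{for fixed $j$ and fixed }p>-(j+1).\tag{8}$$
Thus $d^{-1}\log D\to0$ in probability, and $\{D\ge e^{\zeta d}\}$ is negligible for every $\zeta>0$.

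#### 2.2.1 The exponents

Define
$$\psi(x)=\sup_{u>0}\,[\log\operatorname{erf}u-xu^2],\qquad\sigma(r)=r\log2+\psi(r).$$
The function $\psi$ is convex, continuous and nonincreasing on $[0,\infty)$, with $\psi(0)=0$. Moreover $s(\alpha)=(1-\alpha)\,\sigma(\alpha/(1-\alpha))$.

The bound $\operatorname{erf}u\le2u/\sqrt\pi$ gives $\sigma(1)\le\log(4/\sqrt{2\pi e})<0$. Taking $u=1/2$, where $\operatorname{erf}u>0.52$, gives
$$\sigma(r)>(r-\tfrac32)(\log2-\tfrac14).\tag{9}$$
By convexity, $\sigma$ has a unique positive zero $r_*\in(1,\frac32)$ and increases beyond it. We have $\alpha_*=r_*/(1+r_*)$.

**Lemma 1.** *Let $h(\rho)=H(\frac{1+\rho}2)$ and $F(r,\rho)=rh(\rho)+\psi(r(1-\rho^2))$. If $0<r\le r_*$, then $F(r,\rho)\le0$. If $r>r_*$ and $\rho\ne0$, then $F(r,\rho)<\sigma(r)$.*

*Proof.* If $|\rho|=1$, then $F=0$. Otherwise, for some $u>0$,
$$F=\log\operatorname{erf}u+r\,[h(\rho)-u^2(1-\rho^2)].$$
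We have $h(\rho)\le\log2-\rho^2/2$, strictly for $\rho\neq0$. If $u^2\le\frac12$, this gives $F\le\sigma(r)$, again strictly for $\rho\ne0$, and both claims follow.

For $x\ge\frac12$ put $Q(x)=\max_{0\le p\le1/2}[H(p)-4xp(1-p)]\ge0$. If $x>\frac12$, a maximizer is interior and satisfies $\log\frac{1-p}p=4x(1-2p)$. Hence
$$Q(x)=-\log(1-p)-4xp^2\le p(1-p).$$
The convex function $Q$ has derivative $-4p(1-p)$ almost everywhere. Therefore $Q'\le-4Q$ and
$$Q(x)\le(\log2-\tfrac12)\,e^{-4(x-1/2)}.$$
The bound $\operatorname{erfc}u\ge\frac2{\sqrt\pi}\frac{ue^{-u^2}}{1+2u^2}$ shows that $e^{4u^2}\operatorname{erfc}u$ increases for $u^2\ge\frac12$. Also $\operatorname{erfc}(2^{-1/2})>0.31>\frac32(\log2-\frac12)$. So for $u^2>\frac12$,
$$\tfrac32Q(u^2)\le\operatorname{erfc}u\le-\log\operatorname{erf}u,$$
and thus $F\le(r-\frac32)Q(u^2)$. This is nonpositive if $r\le\frac32$, and less than $\sigma(r)$ by (9) if $r>\frac32$. ∎

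The next lemma lets us absorb the perturbations produced by (G2).

**Lemma 2.** *Let $z$ have an even log-concave density on $(-1,1)^d$. If $\|\Delta\|_F\le M\sqrt d$ and $0<\delta\le M$, then $\mathbb P(|\Delta z|\le\delta d)\ge(\delta/2M)^{4M^2/\delta^2}$.*

*Proof.* The number $J$ of singular values of $\Delta$ above $\delta\sqrt d/2$ is at most $4M^2/\delta^2$. Let $P$ project onto their right singular vectors. Then $|\Delta z|\le M\sqrt d\,|Pz|+\delta d/2$. The density of $Pz$ is even and log-concave, hence nonincreasing along rays, and $|Pz|\le\sqrt d$. Therefore $\mathbb P(|Pz|\le u\sqrt d)\ge u^J$ for $u\le1$. Take $u=\delta/2M$. ∎

**Lemma 3.** *Let $t/d\to x\in(0,\infty)$.*

1. *$\mathbb E\gamma_t(K)=e^{d\psi(x)+o(d)}$.*
2. *For every $\zeta>0$, the event $\gamma_t(K)<De^{d(\psi(x)-\zeta)}$ is negligible.*

*Proof.* The kernel of a $d\times(d+1)$ Gaussian matrix is a uniform line. So for standard Gaussian $g$, the vector $C^{-1}g$ is distributed as a standard Gaussian vector divided by an independent standard normal variable. This gives
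$$\mathbb E\gamma_t(K)=2\sqrt{t/\pi}\int_0^\infty e^{-tu^2}(\operatorname{erf}u)^d\,du,$$
and Laplace's method proves part 1.

For part 2, put $\Theta(C)=\sqrt{d!}\int_{(-1,1)^d}\varphi_t(Cz)\,dz=\gamma_t(K)/D$. Since $\gamma_t(K)\le1$, it exceeds half its mean with probability at least $e^{-O(d)}$. By (8), the set $\{\Theta\ge e^{d(\psi(x)-\zeta/2)}\}$ also has probability at least $e^{-O(d)}$.

Fix a large $L$. By (G2), except with probability $2e^{-Ld}$ we have $C=C'+\Delta$, where $C'$ lies in that set and $\|C'\|,\|\Delta\|_F\le M\sqrt d$ with $M=M(L)$. Lemma 2, applied to the density proportional to $\varphi_t(C'z)$, gives
$$\Theta(C)\ge c(\delta,M)\,\Theta(C')\,e^{-(2M\delta+\delta^2)d^2/2t}.$$
Taking $\delta$ small proves the claim. ∎

Combine Lemma 3 with Markov's inequality and (8). Monotonicity in $t$ and continuity of $\psi$ then show that, with probability tending to one,
$$\log\gamma_t(K)=d\,\psi(t/d)+o(d)\quad\text{uniformly for bounded }t/d\ge0.\tag{10}$$
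We call matrices $C$ satisfying (10) *typical*.

#### 2.2.2 Approximate solutions

Here we amplify a second moment estimate by concentration, an idea that goes back to Frieze [11].

**Proposition 1.** *Let $r_*<r_0\le r_1$ and $\eta,L>0$. There are $\theta,\varepsilon\in(0,1)$ with the following property. For every $\delta>0$, all large $d$ and $r=k/d\in[r_0,r_1]$, with probability at least $1-e^{-Ld}$, every $y$ with $|y|\le\varepsilon d$ satisfies*
$$\#\{b:\operatorname{dist}(y-Wb,(1-\theta)K)\le\delta d\}\ge e^{(\sigma(r)-\eta)d}.$$

*Proof.* The small constant $\theta$ will depend only on $r_0,r_1,\eta$. We first show that, uniformly in $\mu\in[-\theta,\theta]^k$, outside a negligible event,
$$\#\{b:\operatorname{dist}(W(b-\mu),(1-\theta)K)\le2\delta d\}\ge e^{(\sigma(r)-\eta)d}.\tag{11}$$

*Replacing the parallelotope.* Fix an arbitrarily large $L'$ and put $M=3\sqrt{L'}$. Except with probability $e^{-L'd}$, we have $C=C'+\Delta$ with $C'$ typical and $\|\Delta\|_F\le M\sqrt d$. Condition on such a $C$ and define
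$$K_0=(1-\theta)\{C'z:z\in(-1,1)^d,\ |\Delta z|\le\delta d\}.$$
This set is symmetric and convex, and each of its points is within $\delta d$ of $(1-\theta)K$. By (10), Lemma 2 and (G1),
$$\gamma_t(K_0)\le e^{d\psi(t/d)+o(d)}\quad(0\le t\le4k),\qquad\gamma_k(K_0)\ge(1-\theta)^de^{d\psi(r)-o(d)}.\tag{12}$$

*The second moment.* Let $\pi$ be the product measure on $\{\pm1\}^k$ with mean $\mu$, and write $x=b-\mu$. Let $\Sigma$ be the set of $b$ for which $|x|^2$ is within $k^{2/3}$ of its mean, so that $\pi(\Sigma)\to1$. Put $X=\pi\{b\in\Sigma:Wx\in K_0\}$. By (G1) and (12),
$$\gamma_{|x|^2}(K_0)=e^{o(d)}\,\mathbb EX\quad(b\in\Sigma),\qquad\log\mathbb EX=d\psi(r)+O(\theta d)+o(d).$$
Let $\rho$ be the cosine of the angle between $x$ and $x'$. For $\delta'>0$, let $X_2$ be the $\pi\otimes\pi$ measure of pairs in $\Sigma$ with $Wx,Wx'\in K_0$ and $|\rho|>\delta'$.

Since $r_0>1$, we can choose $\rho_0,c>0$ such that, for small $\theta$,
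$$(1-\theta)^2r_0u^2+\log(1-u^2)\ge cu^2\qquad(0\le u\le\rho_0).$$
Hoeffding's inequality gives $\pi\otimes\pi(|\rho|\ge u)\le2e^{-(1-\theta)^2ku^2/2}$. By (7) and (G1), a pair lands in $K_0$ with probability at most $e^{o(d)}(\mathbb EX)^2(1-\rho^2)^{-d/2}$. So pairs with $\delta'<|\rho|\le\rho_0$ contribute at most $e^{-c\delta'^2d/2+o(d)}(\mathbb EX)^2$ to $\mathbb EX_2$.

For $|\rho|>\rho_0$, group the pairs by $u=b\cdot b'/k=\rho+O(\theta)$. Each group has at most $2^ke^{kh(u)}$ pairs, each of weight $4^{-k}e^{O(\theta d)}$. By (7) and (12), its contribution is at most
$$(\mathbb EX)^2\exp\big(d\,[F(r,u)-\sigma(r)+o_\theta(1)]+o(d)\big),$$
where $o_\theta(1)\to0$ uniformly as $\theta\to0$. By Lemma 1 and compactness, $F(r,u)-\sigma(r)$ is uniformly negative for $|u|\ge\rho_0/2$. Hence, for small $\theta$ and every $\delta'>0$, we have $\mathbb EX_2=o((\mathbb EX)^2)$.

*Amplification.* The variable $Y=X^2-\delta'^{-2}X_2-(\mathbb EX)^2/4$ is at most one and has mean at least $(\mathbb EX)^2/2$. So $\mathbb P(Y>0)\ge e^{-O(d)}$, with a constant independent of $L'$ and $\delta'$. Except with probability $e^{-L'd}$, we can therefore write $W=W'+\Delta'$ with $Y(W')>0$ and $\|\Delta'\|_F\le M\sqrt d$.

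Let $\pi'$ be $\pi$ conditioned on $\{b\in\Sigma:W'x\in K_0\}$. At $W'$ we have $X\ge\mathbb EX/2$ and $X_2\le\delta'^2X^2$. Thus
$$\|\mathbb E_{\pi'}xx^T\|_F^2=\mathbb E_{\pi'\otimes\pi'}(x\cdot x')^2\le32\delta'^2k^2.$$
It follows that $\mathbb E_{\pi'}|\Delta'x|^2\le6M^2\delta'kd\le\delta^2d^2/2$ for small $\delta'$. So the vectors with $|\Delta'x|\le\delta d$ carry at least half of $\pi'$. Their number is at least $\frac14\mathbb EX\,(2/(1+\theta))^k$, which proves (11) for small $\theta$.

*All targets.* Take $M_1$ such that $\|W\|\le M_1\sqrt d$ except with probability $e^{-(L+1)d}$. A union bound over a grid of $e^{O(d)}$ points extends (11), with $3\delta$ in place of $2\delta$, to all $\mu\in[-\theta,\theta]^k$.

It remains to write $y=W\mu$, which we do by the usual argument for Kashin's theorem [12]. For a unit vector $\xi$, the volume of the $\ell_1$-ball gives $\mathbb P(\|W^T\xi\|_1\le2c_1k)\le(5c_1)^k$. A $(c_1/M_1)$-net of the sphere has at most $(3M_1/c_1)^d$ points. Since $k\ge r_0d$ and $r_0>1$, for small $c_1$ we get $\|W^T\xi\|_1\ge c_1k$ for all unit $\xi$, except with probability $2e^{-(L+1)d}$. Then $W[-\theta,\theta]^k$ contains the ball of radius $\theta c_1d$. Take $\varepsilon=\theta c_1$ and rename $\delta$. ∎

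#### 2.2.3 The measure of the union

Let $w_1,\dots,w_k$ be the columns of $W$. Holding the first $t$ in reserve, put
$$G_t=K+\Big\{\sum_{i>t}b_iw_i:b_i=\pm1\Big\}.$$
Then $G_{t-1}=(G_t+w_t)\cup(G_t-w_t)$, and some $Wb$ lies in $K$ exactly when $0\in G_0$.

**Proposition 2.** *Let $k/d\to r>r_*$ and $\eta,L>0$. There is $\varepsilon_1>0$ such that, with $l=\lfloor\varepsilon_1d\rfloor$, for every $\zeta>0$ and all large $d$,*
$$\mathbb P\Big(D\ge e^{-(\sigma(r)-\eta)d},\ \min_{l/2\le t\le l}\gamma_t(G_t)<e^{-\zeta d}\Big)\le e^{-Ld}.$$

*Proof.* Choose $r_0\in(r_*,r)$ with $\sigma(r_0)\ge\sigma(r)-\eta/2$. Take $\theta,\varepsilon$ from Proposition 1 with parameters $r_0,\ r+1,\ \eta/2,\ L+1$, and set $\varepsilon_1=\min(\varepsilon^2/4,(r-r_0)/2)$. Given $\zeta$, choose $x\in(0,\varepsilon_1/4)$ with $\psi(x)\ge-\zeta$. Put $v=x\theta^2d$, and choose $\delta$ with $2\delta^2\le\zeta x\theta^2$.

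Fix $t\in[l/2,l]$. Write the matrix of unreserved columns as $V=\sqrt{1-d^{-2}}\,\bar V+d^{-1}\tilde V$, with $\bar V,\tilde V$ independent and standard Gaussian. Outside a negligible event both have norm at most $d$, and then $|(V-\bar V)b|\le\delta d$ for all $b$.

Assume the stated lower bound on $D$. Except with probability $O(e^{-(L+1)d})$, the pair $(C,\bar V)$ has the following three properties.

- **(a)** For every $|y|\le\varepsilon d$, the family $\mathcal F_y=\{b:\operatorname{dist}(y-\bar Vb,(1-\theta)K)\le\delta d\}$ has at least $1/D$ members.
- **(b)** $\gamma_v(\theta K)\ge De^{-2\zeta d}$.
- **(c)** $\sup_y\gamma_{d^{-2}}(K+y)\le q:=d^Je^{\zeta d}D$, where $J=\lceil(L+2)/\zeta\rceil$.

Property (a) is Proposition 1, and (b) is Lemma 3. For (c), project onto the orthogonal complement of the first $d-J$ columns of $C$. The image of $K$ has volume $2^JD/D_J$, so the supremum is at most $d^JD/D_J$. Now use (8) with $p=-J$.

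Condition on such $(C,\bar V)$ and fix $|y|\le\varepsilon d$. Join $b,b'\in\mathcal F_y$ by an edge if $Vb+K$ and $Vb'+K$ meet, that is, if $V(b-b')/2\in K$. Label the edge by the last index at which $b$ and $b'$ differ. By (c), given the earlier columns of $\tilde V$, the expected number of edges with a given label is at most $q|\mathcal F_y|^2$.

Call a label *heavy* if it has more than $e^{d^{2/3}}q|\mathcal F_y|^2$ edges. Successive applications of Markov's inequality show that the probability of at least $d^{2/3}$ heavy labels is at most $2^ke^{-d^{4/3}}$, which is negligible.

Otherwise, some subfamily of size $e^{-o(d)}|\mathcal F_y|$ is constant on the heavy indices. It spans at most $e^{o(d)}q|\mathcal F_y|^2$ edges. By Turán's theorem it contains an independent set of size at least
$$e^{-o(d)}\min(|\mathcal F_y|,1/q)\ge e^{-\zeta d-o(d)}/D.$$
For $b$ in this independent set, the sets $Vb+K-y$ are disjoint. Each contains a translate of $\theta K$ by a vector of length at most $2\delta d$. By (G1) and (b), each has $\gamma_v$-measure at least $De^{-3\zeta d}$. Therefore
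$$\gamma_v(G_t-y)\ge e^{-5\zeta d}\tag{13}$$
outside a negligible event, uniformly in $|y|\le\varepsilon d$.

The ball $|y|\le\varepsilon d$ has $\gamma_{t-v}$-measure at least $3/4$. By Fubini's theorem and Markov's inequality, outside a negligible event (13) holds for a set of $y$ of $\gamma_{t-v}$-measure at least $1/2$. Hence $\gamma_t(G_t)\ge\frac12e^{-5\zeta d}$. Take a union bound over $t$ and rename $\zeta$. ∎

#### 2.2.4 Exact solutions

We now expose the reserved columns one at a time and follow the growth of $G_t$, as Lueker [15] did for one-dimensional subset sums.

**Lemma 4.** *Fix $M,L>0$ and $\eta_0\in(0,\frac12)$. There are $\lambda,\zeta>0$ such that the following holds for large $l$. Let $d\le Ml$ and $l/2\le t\le l$, and let $G\subset\mathbb R^d$ be a Borel set with $e^{-\zeta l}\le\gamma_t(G)\le1-\eta_0$. For $a\sim\gamma_1$ put*
$$U=\sqrt l\,\Big[\Phi^{-1}\big(\gamma_{t-1}((G+a)\cup(G-a))\big)-\Phi^{-1}(\gamma_t(G))\Big].$$
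*Then $\mathbb Ee^{-\lambda U}\le e^{-L}$.*

*Proof.* Write $p=\gamma_t(G)$, $u=\Phi^{-1}(p)$ and $\Lambda=1+\log(1/p)$. It suffices to find one $\lambda$ for which $\limsup\mathbb Ee^{-\lambda U}<e^{-L}$ along every sequence with $l\to\infty$ and $\Lambda=o(l)$. Constants below may depend on $M$ and $\eta_0$.

Put $\tau=\Phi'(u)/\sqrt l\asymp p\sqrt{\Lambda/l}$. Since $u=o(\sqrt l)$, for bounded $x$ we have
$$\Phi(u+x/\sqrt l)=p+(x+o(1))\tau.\tag{14}$$
Let $f(a)=\gamma_{t-1}(G-a)$, let $f_e$ be the even part of $f$, and let $\Gamma(a)=\gamma_{t-1}((G+a)\triangle(G-a))$. The union has measure $f_e(a)+\Gamma(a)/2$.

*Step 1: the even part hardly fluctuates.* We have $\mathbb Ef_e=p$. Expand $1_G$ in Hermite polynomials for $\gamma_t$ and apply (G3) with $\rho=1/\Lambda$. This gives
$$\operatorname{Var}f_e\le\sum_{i\ge2}t^{-i}\omega_i\le(\Lambda/t)^2e^2p^2=o(\tau^2).\tag{15}$$

*Step 2: the gain is large on average.* Write $\varphi=\varphi_{t-1}$ and $\gamma=\gamma_{t-1}$, and define
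$$N(v)=\int|1_G(x+v)-1_G(x)|\min(\varphi(x),\varphi(x+v))\,dx.$$
Log-concavity of $\varphi$ gives $\Gamma(a)\ge N(2a)$. We claim that
$$\mathbb EN(2a)\ge c\tau.\tag{16}$$
The proof is the close-coupling argument for the conductance of Metropolis chains [4].

On a ball of radius $O(t)$ whose complement has $\gamma_t$-measure at most $e^{-t}$, we have $\varphi\ge c\varphi_t$. Hence $\gamma(G)\in[cp,1-c]$.

Let $k_x$ be the density of $N(x,4I)$, and put $A(x,z)=\min(1,\varphi(z)/\varphi(x))$. For every $v$, one of $A(x,x\pm v)$ is at least $e^{-|v|^2/2(t-1)}$. Thus $\int k_x(z)A(x,z)\,dz\ge c_0$ for a constant $c_0>0$. Set
$$g(x)=\int|1_G(z)-1_G(x)|\,k_x(z)A(x,z)\,dz,$$
so that $\mathbb EN(2a)=\int g\,d\gamma$.

Suppose that $|x-x'|\le c_0/2$ and exactly one of $x,x'$ lies in $G$. Label them so that $\varphi(x)\ge\varphi(x')$. Then
$$g(x)+g(x')\ge\int\min(k_x(z),k_{x'}(z))A(x,z)\,dz\ge c_0/2.$$
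Let $R=\{g\ge c_0/4\}$. If $\gamma(R)\ge\gamma(G)/2$, then (16) is immediate. Otherwise $\gamma(G\setminus R)\in[cp/2,1-c]$. Every point gained by passing to the $(c_0/2)$-neighborhood of $G\setminus R$ belongs to $R$. By (G2) and the concavity of $\Phi'\circ\Phi^{-1}$, this forces $\gamma(R)\ge c\tau$, and (16) follows.

*Step 3: the gain is rarely small.* The function $N$ is even and satisfies
$$N(jv)\le jN(v)\quad(j\in\mathbb N),\qquad N(v+v')\le2e^{|v||v'|/2(t-1)}\big(N(v)+N(v')\big).\tag{17}$$
The first inequality holds because the minimum of $\varphi$ on a segment is attained at an endpoint. For the second, use
$$\varphi(x+v)\varphi(x+v')=\varphi(x)\varphi(x+v+v')\,e^{v\cdot v'/(t-1)},$$
and pass from $x$ to $x+v+v'$ through whichever of $x+v$ and $x+v'$ has the larger density.

Fix $q\in(0,1)$ and suppose that $\mathbb P(N(2a)\le\vartheta)\ge q$. The set $\mathcal A=\{a:N(2a)\le\vartheta,\ |a|^2\le2d/q\}$ has $\gamma_1$-measure at least $q/2$. Choose an integer $J\ge4/q$ with $J/J!\le q/4$.

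For $|w|\le1$, each of the sets $\mathcal A+iw/J!$, $0\le i\le J$, has measure at least $q/4$. As in Steinhaus's difference-set argument, two of them meet. So $iw/J!\in\mathcal A-\mathcal A$ for some $1\le i\le J$, and (17) gives $N(2w)=O_q(\vartheta)$. By (17) again, $N(2w)=O_q((1+|w|)\vartheta)$ for every $w$.

Write an arbitrary $a$ as $a'+w$, with $a'\in\mathcal A$ and $|w|\le1+\operatorname{dist}(a,\mathcal A)$. Then
$$N(2a)\le O_q(\vartheta)\,(1+|w|)\,e^{O_q(|w|/\sqrt t)}.$$
By (G2), the distance to $\mathcal A$ has a Gaussian tail depending only on $q$. Hence $\mathbb EN(2a)=O_q(\vartheta)$. Comparison with (16) yields $c_q>0$ such that
$$\mathbb P(\Gamma(a)\le4c_q\tau)\le q.\tag{18}$$

*Step 4: conclusion.* By (14), (15) and (18), we have $\mathbb P(U<c_q)\le q+o(1)$, and $\mathbb P(U<-x)\to0$ for every $x>0$.

Also $U\ge U_0:=\sqrt l\,(\Phi^{-1}(f(a))-u)$, and $U_0$ is 2-Lipschitz in $a$ by (G2). Symmetry and (15) give $\mathbb P(U_0\ge-1)\ge1/3$ for large $l$. Gaussian concentration therefore bounds $\mathbb Ee^{-2\lambda U}$ for each fixed $\lambda$. By uniform integrability,
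$$\limsup\mathbb Ee^{-\lambda U}\le q+e^{-\lambda c_q}.$$
Choose $q$ small and then $\lambda$ large. ∎

**Proposition 3.** *Let $k/d\to r>r_*$ and $\eta>0$. The event that $D\ge e^{-(\sigma(r)-\eta)d}$ and $Wb\notin K$ for every sign vector $b$ is negligible.*

*Proof.* Fix $L\ge1$ and take $\varepsilon_1,l$ from Proposition 2. Put $L_1=2L/\varepsilon_1$ and $\eta_0=e^{-2L_1}$. Apply Lemma 4 with $M=2/\varepsilon_1$ and exponent $3L_1$, and decrease $\zeta$ until $\lambda\sqrt{2\zeta}\le L_1/4$. Consider $p_t=\gamma_t(G_t)$ as $t$ decreases from $l$ to $\lceil l/2\rceil$. There are three cases.

First, some $p_t$ may be below $e^{-\zeta l}$. Together with the bound on $D$, this has probability at most $e^{-Ld}$ by Proposition 2.

Second, all the $p_t$ may lie in $[e^{-\zeta l},1-\eta_0]$. The increments $U$ then sum to at most $\sqrt{2\zeta}\,l+O(\sqrt l)$. By Lemma 4 and successive conditioning, this has probability at most
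$$\exp\big(\lambda\sqrt{2\zeta}\,l+O(\sqrt l)-3L_1\lfloor l/2\rfloor\big)\le e^{-L_1l}.$$

Third, some $p_t$ may exceed $1-\eta_0$. Stop at the first such $t$, when $w_1,\dots,w_t$ are still unexposed. On $d\times t$ matrices, the projections $P_bX=Xbb^T/t$ satisfy $\sum_{b\in\{\pm1\}^t}t2^{-t}P_b=I$. By (G4), all signed sums of these columns miss $G_t$ with probability at most $(1-p_t)^t\le e^{-L_1l}$.

The total is at most $3e^{-Ld}$, and $L$ was arbitrary. ∎

#### 2.2.5 The thresholds

**Theorem 3** (Best-case sectional threshold, exact). *Let $A$ be an $m\times n$ standard Gaussian matrix with $m/n\to\alpha\in(0,1)$. Fix $j\ge0$, and let $S$ be a given set of $m-j$ columns.*

1. *If $\alpha<\alpha_*$, then $\mathbb P(S\text{ is accessible})=e^{ns(\alpha)+o(n)}$.*
2. *If $\alpha>\alpha_*$, then $\mathbb P(S\text{ is not accessible})=e^{-(j+1)ns(\alpha)+o(n)}$.*

*Proof.* Write $s=s(\alpha)$, $r=\alpha/(1-\alpha)$ and $T=S^c$, so that $\sigma(r)d=ns+o(n)$. Let $X_S$ count the recoverable sign vectors on $S$.

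Every point of $B_T[-1,1]^T$ has a preimage with at least $j$ coordinates equal to $\pm1$, namely a vertex of its fiber. So this set is covered by $2^j\binom{d+j}j$ translates of parallelotopes generated by $d$ columns. By Theorem 2, (G1) and Lemma 3,
$$\mathbb EX_S\le2^m\binom{d+j}j\,\mathbb E\gamma_{m-j}(K)=e^{ns+o(n)}.\tag{19}$$

*Part 1.* The upper bound is (19). For the lower bound we may take $j=0$, since subsets of accessible sets are accessible. For typical $C=B_T$ we have $\mathbb E[X_S\mid C]=e^{ns+o(n)}$. By (7), (10) and Lemma 1,
$$\mathbb E[X_S^2\mid C]\le\mathbb E[X_S\mid C]\;e^{d\max_\rho F(r,\rho)+o(d)}\le e^{o(n)}\,\mathbb E[X_S\mid C].$$
The Cauchy–Schwarz inequality gives the lower bound.

*Part 2, upper bound.* Apply Proposition 3 with $W=B_S$ to each of the polynomially many $d\times d$ submatrices of $B_T$. Outside a negligible event, inaccessibility forces all of them to have $D<e^{-(\sigma(r)-\eta)d}$. The Cauchy–Binet formula then gives
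$$\det(B_TB_T^T)^{1/2}\le d^{O(1)}\sqrt{d!}\;e^{-(\sigma(r)-\eta)d}.$$
The left side is distributed as $\prod_{i=j+1}^{d+j}\chi_i$. By (8), this event has probability at most $d^{O(1)}e^{-p(\sigma(r)-\eta)d}$ for every $0<p<j+1$. Let $p\uparrow j+1$ and $\eta\downarrow0$.

*Part 2, lower bound.* By symmetry, let $S=R\cup\{n\}$ with $|R|=m-j-1$. Let $A'$ consist of the first $n-1$ columns of $A$. Put $\epsilon=e^{-n(s+\eta)}$ and
$$E_R=\{\operatorname{dist}(a_n,\operatorname{span}A_R)\le\epsilon\}.$$
This event is independent of $A'$ and has probability $\mathbb P(\chi_{j+1}\le\epsilon)\asymp\epsilon^{j+1}$. Let $\mathcal G$ be the event that the singular values of $A'$ lie in $[c\sqrt n,3\sqrt n]$. Its probability tends to one for a suitable $c=c(\alpha)>0$.

Suppose that $E_R\cap\mathcal G$ holds and that $\nu$ satisfies (6) for $(S,b)$. Then $(R,b_R)$ is recoverable for $A'$, and $|\nu|\le1/c$. The projection $\nu_0$ of $\nu$ onto $\operatorname{span}A_R$ is determined by $A'$ and $b_R$. It satisfies
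$$|\nu_0|\ge\tfrac13\sqrt{|R|/n},\qquad|a_n\cdot\nu_0-b_n|\le\epsilon/c.$$
Given $A'$ and $b$, the second inequality has probability $O(\epsilon)$. It is independent of $E_R$, because the two events involve orthogonal components of $a_n$. Sum over $b$ and apply (19) to $A'$ to obtain
$$\mathbb P(E_R\cap\mathcal G\cap\{S\text{ is accessible}\})\le\mathbb P(E_R)\,\epsilon\,e^{ns+o(n)}=o(\mathbb P(E_R)).\tag{20}$$
Thus $S$ is inaccessible with probability at least $(1-o(1))\mathbb P(E_R)$. Let $\eta\downarrow0$. ∎

**Theorem 4** (Best-case strong thresholds, exact). *Let $A$ be as in Theorem 3 with $\alpha>\alpha_*$, and write $s=s(\alpha)$ and $H=H(\alpha)$. For fixed $j\ge0$, let $Z_j$ be the number of inaccessible sets of size $m-j$. Each of the following holds with probability tending to one.*

1. *If $(j+1)s>H$, then $Z_j=0$.*
2. *If $(j+1)s<H$, then $Z_j=e^{n(H-(j+1)s)+o(n)}$.*
3. *If $H/s$ is not an integer, then*
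$$\boxed{\ \kappa(A)=m-\Big\lfloor\frac{H(\alpha)}{s(\alpha)}\Big\rfloor.\ }$$

*If instead $\alpha<\alpha_*$, there is $c>0$ such that $\kappa(A)\le m-cn$ with probability tending to one.*

*Proof.* There are $e^{nH+o(n)}$ sets of size $m-j$. Theorem 3 and Markov's inequality give part 1 and the upper bound in part 2.

For the lower bound, choose $\eta>0$ with $(j+1)(s+\eta)<H$. Let $Y$ count the sets $R\subset\{1,\dots,n-1\}$ of size $m-j-1$ for which $E_R$ holds. Then
$$\mathbb EY=e^{n(H-(j+1)(s+\eta))+o(n)}.$$
Pairs with $i=|R\setminus R'|\le\sqrt n$ contribute at most $e^{o(n)}\mathbb EY=o((\mathbb EY)^2)$ to $\mathbb EY^2$.

For $i>\sqrt n$, condition on $A_{R\cap R'}$ and $a_n$. The orthogonal complement of $\operatorname{span}A_{R\cap R'}$ has dimension $N=i+j+1$. The projection of $a_n$ onto it has length $\varrho$, distributed as $\chi_N$.

The events $E_R$ and $E_{R'}$ are conditionally independent. Each has the probability that the first $j+1$ coordinates of a uniform point on the sphere of radius $\varrho$ in $\mathbb R^N$ have norm at most $\epsilon$. The density of these coordinates is largest at zero, so this probability is at most
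$$(1+o(1))\,(\sqrt N/\varrho)^{j+1}\,\mathbb P(E_R).$$
Since $\mathbb E(N/\chi_N^2)^{j+1}\to1$, we get $\mathbb EY^2=(1+o(1))(\mathbb EY)^2$. Hence $Y/\mathbb EY\to1$ in probability.

By (20) and Markov's inequality, with probability tending to one only $o(\mathbb EY)$ of the sets counted by $Y$ have $R\cup\{n\}$ accessible. Letting $\eta\downarrow0$ proves part 2.

Part 3 follows from part 1 with $j=\lfloor H/s\rfloor$ and, when this integer is positive, part 2 with $j-1$.

Finally, let $\alpha<\alpha_*$. The inequality in (19) also holds for $j=\lceil cn\rceil$. By Lemma 3, its exponential rate tends to $s<0$ as $c\to0$. So for small $c$, a given set of size $m-j$ is inaccessible with probability tending to one. ∎

## 3 Numerical results

On $(\alpha_*,1)$ the function $s$ increases, and $H$ decreases because $\alpha_*>1/2$. The equation $(j+1)s(\alpha)=H(\alpha)$ therefore has a unique solution $\alpha_j$ there, and $\alpha_0>\alpha_1>\cdots\downarrow\alpha_*$.

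The table gives rounded solutions of these equations, along with the weak threshold of Theorem 1 at the same $\alpha$. The values come from the formulas, not from simulations, and the proofs do not use them.

| Threshold | Value | What holds above it | $\beta_w/\alpha$ |
|---|---|---|---|
| $\alpha_0$ | 0.871 | every $m$-set is accessible | 0.64 |
| $\alpha_1$ | 0.794 | every $(m-1)$-set is accessible | 0.57 |
| $\alpha_2$ | 0.750 | every $(m-2)$-set is accessible | 0.53 |
| $\alpha_3$ | 0.721 | every $(m-3)$-set is accessible | 0.51 |
| $\alpha_*$ | 0.594 | almost every $m$-set is accessible, and $\kappa(A)=m-O(1)$ | 0.44 |

## 4 Discussion

Choosing the signs changes the reach of $\ell_1$-minimization considerably. Just above $\alpha_*$, prescribed signs allow recovery only up to about $0.44m$ nonzero entries. Well-chosen signs allow $m$ entries on almost every support and $m-O(1)$ entries on every support.

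The proof also explains the sequence of thresholds. By Proposition 3, the only obstruction above $\alpha_*$ that matters on the exponential scale is a near linear dependence among the columns. For $m-j$ columns, such a dependence has codimension $j+1$. This produces the factor $j+1$ in Theorem 3 and the integer part in Theorem 4.

Some questions remain open. We have not treated the critical values of $\alpha$. For $\alpha<\alpha_*$, we have shown that $\kappa(A)$ falls short of $m$ by a linear amount, but we have not determined that amount. The argument also gives no efficient way to find the favorable signs.
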